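\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\der}{\frac{d}{dt}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mF}{\mathcal{F}}
\DeclareMathOperator{\col}{col}

\title{A short proof of the input-output\\ continuous-time Willems lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lopez, M\"uller and Rapisarda described the trajectories of a linear
time-invariant differential system by means of a time-varying matrix, built
from sufficiently informative input-output data and their derivatives up to
an order $L$ no smaller than the lag. We prove their result with the product
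rule and one matrix identity. The identity writes down the coefficient vector
that generates a given trajectory, so that no existence argument is needed.
This vector is continuously differentiable if the data and the trajectory are
of class $C^{L+1}$, and we show that a $C^1$ input is not enough for this.
For smooth data, the same proof covers every trajectory, with distributional
coefficients. For state-space systems and signals of class $C^{L+1}$, the
identity also turns data-based simulation into an explicit differential
equation without a full row rank assumption.
\end{abstract}

\section{Introduction}
The lemma of Willems et al.\ \cite{WRM} states that the finite trajectories
of a controllable linear discrete-time system are the linear combinations of
the windows of one persistently excited trajectory. In continuous time,
Lopez and M\"uller \cite{LM} obtained a counterpart that uses time shifts of
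the data, time-varying coefficients and state measurements. Rapisarda,
\c{C}aml{\i}bel and van Waarde \cite{RCW} used Chebyshev expansions instead.
Lopez, M\"uller and Rapisarda \cite{LMR} then gave an exact representation
that involves only inputs, outputs and their derivatives. Their main result,
\cite[Proposition~2]{LMR}, is the subject of this note.

Later versions of the lemma use other data objects: Gramians
\cite{SFRW,RSW}, sampled jets \cite{YL} and Hankel integral operators
\cite{EZW}. We know of no proof of the result of \cite{LMR} other than the
original one. That proof checks several elementary implications, and then
has to show that \emph{every} trajectory is generated by some sufficiently
regular coefficient vector. This last step is the only delicate one, since
the data matrix varies with time and is in general rank deficient. In
\cite{LMR} it is asserted from a comparison of annihilators, with no argument
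for regularity.

We encode the system in one constant orthogonal projector. Adding this
projector to the Gram matrix of the data gives an invertible matrix, and the
delicate step becomes a formula. The device is a classical way of computing a
Moore--Penrose inverse (see \cite{BG} for that theory); only its use here is
ours. The note contains:
\begin{itemize}
\item a complete proof of \cite[Proposition~2]{LMR} in two paragraphs, with
an explicit coefficient vector;
\item an account of the smoothness of this vector, with an example showing
that the statement in \cite{LMR} needs a qualification on this point;
\item for state-space systems and $C^{L+1}$ signals, an explicit simulation
equation without the full row rank assumption of \cite[Section~IV]{LMR}.
\end{itemize}
Section~\ref{sec:prob} fixes the setting. Section~\ref{sec:main} contains the
proof and compares it with earlier arguments. Section~\ref{sec:sim} treats
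simulation, and Section~\ref{sec:concl} concludes.

\subsection*{Notation}
We write $\col(A,B)$ for $A$ stacked above $B$, $\|\cdot\|$ for the Euclidean
norm and $v^{(i)}$ for the $i$-th derivative of $v$. Signals are defined on
$\R$. For a fixed integer $M\ge0$ and a fixed $T\in\R$, we set, as in
\cite{LM,LMR},
\[
\mH(v)(t):=\begin{bmatrix}v(t)&v(t+T)&\cdots&v(t+MT)\end{bmatrix}.
\]
The \emph{$L$-jet} of $v$ is $Jv:=\col(v,v^{(1)},\ldots,v^{(L)})$. Its entries
are those of the jet in \cite{LMR}, listed in a different order.

\section{Problem statement}\label{sec:prob}
Let $\B$ be a linear differential behavior with $m$ inputs and $p$ outputs,
not necessarily controllable, and let $L$ be at least its lag. By the
definition of the lag, $\B$ is described by equations of order at most $L$.
That is, for some constant matrix $R$ with $N:=(m+p)(L+1)$ columns,
\begin{equation}\label{eq:ker}
\B=\{v\mid R\,Jv=0\}.
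\end{equation}
Derivatives that do not exist classically are taken in the sense of
distributions. The jet of an element of $\B$ is called \emph{admissible}.

A measured trajectory $w=\col(u,y)\in\B$ defines the $N\times(M+1)$
\emph{data matrix}
\[
H:=\mH(Jw)=\col(H_0,\ldots,H_L),\qquad H_i:=\mH(w^{(i)}).
\]

To treat all degrees of smoothness at once, we fix
$k\in\{0,1,\ldots,\infty\}$ and take $w$ of class $C^{L+k}$. We let $\mF$ be
either $C^k$ or the space of distributions of order at most $k$ (all
distributions if $k=\infty$). In both cases $\mF$ is closed under
multiplication by $C^k$ functions, and the product rule holds for a $C^{k+1}$
function times an element of $\mF$. The reader may keep in mind $\mF=C^1$ or
$\mF=C^\infty$, for which all derivatives below are classical.

\begin{problem}
Determine the $\alpha\in\mF^{M+1}$ for which $H\alpha$ is an admissible jet.
For informative data, exhibit such an $\alpha$ for each admissible jet with
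entries in $\mF$.
\end{problem}

\section{Main results}\label{sec:main}

\subsection{Annihilators and informative data}
The \emph{annihilators} of $\B$ form the subspace
\[
\mN:=\{\xi\in\R^N\mid \xi^\top Jv=0\text{ for all }v\in\B\}.
\]
(By mollification, testing only smooth $v$ gives the same subspace.) The
following is \cite[Definition~1]{LMR} in this notation.

\begin{definition}\label{def:SI}
The data $(w,M,T)$ are \emph{sufficiently informative for identification} if,
for every $t\in\R$, $\xi^\top H(t)=0$ implies $\xi\in\mN$.
\end{definition}

Let $P$ be the orthogonal projector onto $\mN$. The rows of $P$ lie in $\mN$.
So do the rows of $R$, whence $R=RP$. Therefore
\begin{equation}\label{eq:test}
v\in\B\iff P\,Jv=0 .
\end{equation}
Time shifts of $w$ belong to $\B$, so \eqref{eq:test} gives
\begin{equation}\label{eq:PH}
PH=0 .
\end{equation}

\subsection{From the data matrix to admissible jets}
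The next result is \cite[Proposition~2]{LMR}, with the regularity made
precise and formula \eqref{eq:alpha} added.

\begin{proposition}\label{prop:main}
Let $L$ be at least the lag of $\B$, let $w\in\B$ be of class $C^{L+k}$, and
let $\mF$ be as in Section~\ref{sec:prob}. For $\alpha\in\mF^{M+1}$, the
following are equivalent:
\begin{enumerate}
\item $H\alpha$ is an admissible $L$-jet;
\item $\der(H_i\alpha)=H_{i+1}\alpha$ for $i=0,\ldots,L-1$;
\item $H_i\alpha^{(1)}=0$ for $i=0,\ldots,L-1$.
\end{enumerate}
Suppose in addition that the data are sufficiently informative for
identification. Then $G:=HH^\top+P$ is invertible at every time. A signal
$\bar w=\col(\bar u,\bar y)$ with $J\bar w\in\mF^N$ belongs to $\B$ if and
only if $J\bar w=H\alpha$ for some $\alpha\in\mF^{M+1}$ satisfying 2) and 3).
One such vector is
\begin{equation}\label{eq:alpha}
\alpha=H^\top G^{-1}J\bar w .
\end{equation}
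\end{proposition}

\begin{proof}
Statement 2) says that $H\alpha$ is a jet, namely that of $H_0\alpha$. Since
$PH\alpha=0$, such a jet is admissible by \eqref{eq:test}. This gives
$1)\Leftrightarrow2)$, and with it the ``if'' part of the claim on $\bar w$.
The product rule $\der(H_i\alpha)=H_{i+1}\alpha+H_i\alpha^{(1)}$ gives
$2)\Leftrightarrow3)$.

Now let the data be informative. If $G(t)\xi=0$, then
\[
0=\xi^\top G(t)\xi=\|H(t)^\top\xi\|^2+\|P\xi\|^2 .
\]
Both terms vanish, so $\xi\in\mN$ by Definition~\ref{def:SI}, and
$\xi=P\xi=0$. Hence $G^{-1}$ exists, and it is $C^k$ by Cramer's rule. By
\eqref{eq:PH} we have $PG=P$, that is, $PG^{-1}=P$. Thus $I=GG^{-1}$ reads
\begin{equation}\label{eq:id}
\boxed{\,I=HH^\top G^{-1}+P\,}
\end{equation}
For $\bar w\in\B$, apply \eqref{eq:id} to $J\bar w$. The last term vanishes
by \eqref{eq:test}, leaving $J\bar w=H\alpha$ with $\alpha\in\mF^{M+1}$ given
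by \eqref{eq:alpha}. This $\alpha$ satisfies 1), and hence 2) and 3).
\end{proof}

\begin{remark}\rm
Formula \eqref{eq:alpha} requires no model. For informative data,
\eqref{eq:PH} and Definition~\ref{def:SI} give $\mN=\ker H(0)^\top$, so $P$
is computed from $H(0)$.
\end{remark}

\subsection{Relations with the results in \cite{LMR}}

\subsubsection*{The statement}
The three equivalences are stated in \cite{LMR} for $\alpha\in C^1$. They are
contained in the case $\mF=C^0$ of Proposition~\ref{prop:main}, which asks
only that the data matrix be continuous.

The representation of $\bar w$ is stated in \cite{LMR} for $\bar u\in C^1$,
with data assumed sufficiently smooth. For smooth data, taking $\mF$ to be
the space of all distributions gives this representation with no condition on
$\bar w$. Taking $\mF=C^\infty$ gives it within the smooth trajectories.
Taking $\mF=C^1$ gives a continuously differentiable $\alpha$ whenever $w$
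and $\bar w$ are of class $C^{L+1}$.

This last condition on $\bar w$ is necessary: if $H$ and $\alpha$ are $C^1$,
then so is $J\bar w=H\alpha$. In particular, the assertion in the proof in
\cite{LMR} that $\bar u\in C^1$ yields $\alpha\in C^1$ is false if nonsmooth
trajectories are admitted, as the following example shows.

\begin{remark}\rm
Consider $y^{(1)}=u$ with $L=T=1$, $M=2$ and data $u=2t$, $y=t^2$. The
columns of $H(t)$ are
\[
\col\big(2(t+j),\,(t+j)^2,\,2,\,2(t+j)\big),\qquad j=0,1,2 .
\]
Up to order and scaling, the first three rows form an invertible Vandermonde
matrix. The left kernel of $H(t)$ is therefore spanned by the annihilator
$\col(1,0,0,-1)$, and the data are informative. The trajectory
$\bar u=3t|t|$, $\bar y=|t|^3$ has a $C^1$ input. However, the third row of
$J\bar w=H\alpha$ reads $6|t|=2(\alpha_0+\alpha_1+\alpha_2)$, which no
differentiable $\alpha$ satisfies. Formula \eqref{eq:alpha} provides a
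continuous $\alpha$.
\end{remark}

\subsubsection*{The proof}
The first paragraph of our proof condenses the corresponding implications in
\cite{LMR}. The use of the product rule is the same as there, and 3) is the
familiar side condition in Lagrange's variation of parameters.

The simplification lies in the second paragraph. The standard way to complete
the argument of \cite{LMR} has three stages. One passes by duality from left
kernels to images, in order to solve $H(t)\alpha(t)=J\bar w(t)$ at each time.
One notes that $H(t)$ has constant rank. One then invokes a theorem on matrix
functions of constant rank, such as Dole\v{z}al's \cite{Dol} or the
differentiability of the pseudoinverse \cite{GP}, to choose the solutions
regularly in $t$. Identity \eqref{eq:id} replaces all three stages. Because it
does not involve $\bar w$, it also applies to distributions, for which solving
at each time has no meaning.

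The closest related result is the Gramian lemma of \cite{SFRW}, recalled in
\cite[Lemma~2.2]{RSW}, which likewise writes each admissible jet as a data
matrix times a coefficient function. It assumes controllability and
persistency of excitation, and its matrix is constant, so that the regularity
question above does not arise.

\section{Data-based simulation}\label{sec:sim}
We end with an application of \eqref{eq:id}. Suppose that $\B$ is the
external behavior of
\begin{equation}\label{eq:ss}
x^{(1)}=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
with $(C,A)$ observable. We use the standard fact that the lag of $\B$ equals
the observability index of $(C,A)$; see \cite[Section~2.1]{SFRW}.

Let $S:=\begin{bmatrix}I&0\end{bmatrix}$ delete the last $p$ entries of a
vector in $\R^N$. Put
\[
F:=SH=\col\big(H_0,\ldots,H_{L-1},\mH(u^{(L)})\big),
\]
and let $E:=\col(0,I_m)$ have the same number of rows as $F$. In
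\cite[Section~IV]{LMR}, simulation is reduced to the implicit equation
\begin{equation}\label{eq:impl}
F\alpha^{(1)}=E\big(\bar u^{(L+1)}-\mH(u^{(L+1)})\alpha\big),
\end{equation}
which is made explicit there when $F$ has full row rank. That assumption can
be dropped. Let $\Pi$ be the orthogonal projector onto $\ker F(0)^\top$.

\begin{proposition}\label{prop:sim}
Let $\B$ be given by \eqref{eq:ss}, with lag at most $L$. Let $w,\bar w\in\B$
be of class $C^{L+1}$, with $(w,M,T)$ sufficiently informative for
identification. Then $K:=F^\top(FF^\top+\Pi)^{-1}E$ is well defined, and the
solution of
\begin{align*}
\alpha^{(1)}&=K\big(\bar u^{(L+1)}-\mH(u^{(L+1)})\alpha\big),\\
\alpha(0)&=H(0)^\top G(0)^{-1}(J\bar w)(0)
\end{align*}
satisfies $\bar y=\mH(y)\alpha$.
\end{proposition}

\begin{proof}
The left kernel of $F(t)$ is $\{\eta\mid S^\top\eta\in\mN\}$ for every $t$.
The derivation of \eqref{eq:id} therefore applies to $F$ and $\Pi$. It shows
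that $K$ is well defined and continuous, and that $E=FK+\Pi E$.

For $c\in\R^m$, the trajectory $v$ of \eqref{eq:ss} with $x(0)=0$ and input
$ct^L/L!$ satisfies $S(Jv)(0)=Ec$. Hence $\eta^\top E=0$ whenever
$S^\top\eta\in\mN$. This means $\Pi E=0$, and so $FK=E$.

The initial value problem is linear with continuous coefficients, so it has a
unique $C^1$ solution on $\R$. Since $FK=E$, this solution satisfies
\eqref{eq:impl}. The first $L$ block rows of \eqref{eq:impl} are statement 3)
of Proposition~\ref{prop:main}, so $H\alpha=J\hat w$ for some
$\hat w=\col(\hat u,\hat y)\in\B$. The last block row says that
$\hat u^{(L+1)}=\bar u^{(L+1)}$. By \eqref{eq:id} and \eqref{eq:test}, we also
have $(J\hat w)(0)=(J\bar w)(0)$. Thus $\hat u=\bar u$, and
$\hat y-\bar y=Ce^{At}x_0$ for some $x_0$ with $CA^ix_0=0$, $i=0,\ldots,L$.
The observability index is at most $L$, so $x_0=0$ and
$\bar y=\hat y=\mH(y)\alpha$.
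\end{proof}

\section{Conclusions}\label{sec:concl}
For sufficiently informative data, the lemma of \cite{LMR} follows from the
product rule and the identity $I=HH^\top G^{-1}+P$. The identity supplies the
coefficient vector together with its regularity, and for state-space systems
with $C^{L+1}$ signals it yields an explicit simulation equation. As in
\cite{LMR}, we have assumed exact knowledge of the derivatives of the data,
and we have not addressed the design of inputs that make the data informative.

\end{document}
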